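# The Dantzig-Fulkerson-Johnson TSP formulation needs many subtour constraints on random street grids

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exact TSP methods based on the Dantzig-Fulkerson-Johnson (DFJ) model generate subtour elimination constraints (SECs) on demand, and experience suggests that few are ever needed. We prove that this fails for a simple class of random Euclidean instances. Place $n \gg m^2\log m$ cities independently and uniformly along the streets of an $m\times m$ grid, keeping a fixed distance from the intersections. With high probability, every family of SECs that certifies the optimal tour length has at least $2^{m^{\beta}}$ members, where $\beta>0$ is an absolute constant. This is $2^{n^{\Omega(1)}}$ when $n$ is polynomial in $m$. A bound of the same form follows for uniform points in a fixed, specially constructed subset of the unit square whose area is arbitrarily close to one. The case of the full square remains open. The proof links optimal tours to near-critical percolation. We also show that deciding whether $k$ SECs suffice for a given instance is NEXP-complete when $k$ is written in binary, and $\Sigma_2^p$-complete when it is written in unary.

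**Key words:** Traveling Salesman Problem, Integer Programming, Average-Case Analysis, Percolation

## 1. Introduction

Consider a TSP instance on a complete graph $G=(V,E)$ with edge costs $c_e$, and let $\delta(S)$ be the set of edges with exactly one endpoint in $S$. For a family $\mathcal S$ of nonempty proper subsets of $V$, the model of Dantzig et al. (1954) with the SECs of $\mathcal S$ is

$$
\mathrm{DFJ}(G,\mathcal S):=\min\Big\{\sum_{e\in E}c_ex_e \;:\; x(\delta(v))=2\ \ \forall v\in V,\quad x(\delta(S))\ge 2\ \ \forall S\in\mathcal S,\quad x\in\{0,1\}^E\Big\}.
$$

Its feasible points are 2-factors. When all SECs are imposed, its value is the optimal tour length $\mathrm{TSP}(G)$. Vercesi and Buchanan study the number

$$
k^*(G):=\min\{|\mathcal S| : \mathrm{DFJ}(G,\mathcal S)=\mathrm{TSP}(G)\}.
$$

They solve the model in polynomial time for constant $|\mathcal S|$, find that $k^*$ is small on many benchmarks, and propose this as an explanation for why those instances are easy. Their work leaves open how far the explanation reaches.

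**Question 1.** *Do few SECs suffice for random Euclidean instances?*

For points in the unit square, this was asked by Pferschy and Staněk (2017) and again by Vercesi and Buchanan. We give a negative answer for random addresses in a town with a square street plan.

Fix $\rho\in(0,1/2)$. The *streets* are the lines $x=i$ and $y=i$, for $1\le i\le m-1$, inside $[0,m]^2$. Remove all street points at distance less than $\rho$ from $\mathbb Z^2$. What remains is a set $\Gamma_m$ made of $2m(m-1)$ *segments*, each of length $1-2\rho$. We write w.h.p. for "with probability tending to one."

**THEOREM 1.** *There is an absolute constant $\beta>0$ with the following property. Fix $\rho\in(0,1/2)$, let $m\to\infty$ and $n/(m^2\log m)\to\infty$, and let $X$ consist of $n$ independent uniform points of $\Gamma_m$. Then w.h.p., for every finite set $Y\subset\mathbb R^2\setminus[0,m]^2$, the Euclidean instance $G$ on $X\cup Y$ satisfies*

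$$
\mathrm{DFJ}(G,\mathcal S)\le \mathrm{TSP}(G)-n^{-2}\qquad\text{whenever } |\mathcal S|<2^{m^\beta}.
$$

*In particular, $k^*(G)\ge 2^{m^\beta}$.*

For example, $Y=\emptyset$ and $n=\lceil m^2\log^2m\rceil$ give $k^*\ge 2^{n^{\beta/3}}$. The exponent is small, and we do not estimate it. The bound applies to every exact method whose only TSP-specific inequalities are SECs. Such a method may branch freely and add any cuts that are valid for the integer points of its current model, but it must still generate $k^*$ SECs.

Because $Y$ is arbitrary, we also obtain a distribution that does not depend on the number of cities.

**COROLLARY 1.** *For every $\varepsilon\in(0,1)$, there is a measurable set $\Omega\subset[0,1]^2$ of area at least $1-\varepsilon$ such that $N$ independent uniform points of $\Omega$ have $k^*\ge 2^{N^{\beta/17}}$ w.h.p. as $N\to\infty$.*

We do not settle the case $\Omega=[0,1]^2$.

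The idea behind Theorem 1 is as follows. In most of the town, an optimal tour only decides how to turn at each intersection, and its decisions follow a minimum spanning tree with independent weights. Deleting one tree edge splits the tour into two cycles, with some saving $\gamma$. If the cycles run side by side for $\ell$ blocks, then roughly $\sqrt{\gamma\ell}$ blocks can be traded between them without exhausting the saving. Every subset of these trades needs its own SEC. The saving is necessarily small, because the symmetry of the grid places the weights exactly at the percolation threshold. A strict inequality between critical exponents shows that $\gamma\ell$ is nevertheless a positive power of $\ell$.

Vercesi and Buchanan also ask whether computing $k^*$ is complete for the second level of the polynomial hierarchy.

**Question 2.** *How hard is it to compute $k^*$?*

**THEOREM 2.** *Deciding whether $k^*(G)\le k$ is NEXP-complete if $k$ is written in binary, and $\Sigma_2^p$-complete if $k$ is written in unary. Both hardness results hold for costs in $\{1,2\}$, even when an optimal tour is supplied.*

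By the nondeterministic time hierarchy theorem, the binary version is unconditionally outside NP.

**Outline.** Section 2 reviews earlier work and the tools that we use. Section 3 describes optimal tours on a street grid. Section 4 proves Theorem 1 and Corollary 1. Section 5 proves Theorem 2, and Section 6 concludes.

## 2. Background and Literature Review

### 2.1. TSP

The observation that few SECs are needed in practice goes back at least to Miliotis (1976). Pferschy and Staněk (2017) study the related number of SECs that make the model return a tour, which is at least $k^*$. They remark that it can be exponential for mesh-like instances. Kaibel and Weltge (2015) prove that a formulation in the edge variables needs exponentially many constraints if it must be correct for all costs at once.

For uniform random points, Frieze and Pegden (2017) show that 2-factors of any fixed girth are asymptotically shorter than tours. They, and Pegden and Sevekari (2020), derive superpolynomial lower bounds for classes of branching algorithms. Those bounds count search nodes. They do not bound $k^*$, since a large search tree may reuse a small family of SECs. We know of no earlier superpolynomial lower bound on $k^*$ for independent, identically distributed points in the plane.

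The correspondence between tours and spanning trees in Section 3 is modeled on Kasteleyn (1963) and on the patching method of Gilmore and Gomory (1964). Jacobsen et al. (2004) give physical and numerical arguments that relate random planar tours to critical lattice models.

We need two known facts. First, an optimal Euclidean tour through points that are not all collinear is a simple polygon (Quintas and Supnick 1965). Second, we know which SECs a 2-factor violates.

**LEMMA 1 (Vercesi and Buchanan, Lemma 1).** *A 2-factor violates the SEC for $S$ if and only if $S$ is a union of vertex sets of its cycles.*

### 2.2. Percolation

In bond percolation with parameter $p$, each bond of $\mathbb Z^2$ is retained independently with probability $p$. We use three classical results (Grimmett 1999, Chapters 2 and 11).

- At $p=1/2$, a $4R\times R$ rectangle is crossed the long way with probability bounded away from zero (Russo-Seymour-Welsh).
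- At $p=1/2$, a node is connected to distance $j$ with probability $O(j^{-a})$, for some $a\in(0,1)$.
- Increasing events are positively correlated (Harris).

The next lemma is also known. It follows from the scaling relations of Kesten (1987) and the four-arm inequality discussed by van den Berg and Nolin (2020). We include a short proof by the entropy method of Dewan and Muirhead (2023).

**LEMMA 2.** *There are absolute constants $\kappa\in(0,1)$ and $c_0>0$ such that, for all large $R$ and all $p\ge 1/2-R^{\kappa-1}$, the annulus $[-2R,2R]^2\setminus(-R,R)^2$ contains a retained circuit around the origin with probability at least $c_0$.*

*Proof.* Set $\kappa=a/4$. By monotonicity, assume $p=1/2-R^{\kappa-1}$. Decide whether a $4R\times R$ rectangle is crossed by exploring the clusters of one short side, one bond at a time. At parameter $1/2$, a bond at distance $j\ge1$ from that side is examined with probability $O(j^{-a})$. So $O(R^{2-a})$ bonds are examined in expectation.

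By the chain rule, the relative entropy between the records of this exploration at parameters $1/2$ and $p$ is $O(R^{2-a}(p-1/2)^2)=o(1)$. By Pinsker's inequality, the two crossing probabilities differ by $o(1)$. Harris's inequality combines four crossings into a circuit. □

## 3. Optimal Tours on a Street Grid

This section is deterministic. Here and in Section 4, implied constants depend only on $\rho$, and $m$ is large. Set

$$
s=1-2\rho,\qquad r=\sqrt2\,\rho,\qquad \ell=\lfloor\sqrt m\rfloor .
$$

Let $\eta<\min\{s/4,r/2\}$ be a positive constant, to be fixed in the proof of Lemma 3. We assume that $X$ is *dense*, meaning that every piece of length $\eta$ of a segment contains a city. Let $T$ be an optimal tour of $X\cup Y$.

### 3.1. Most of the Tour Follows the Streets

A *junction* is a crossing point of two streets. The first and last city on a segment are its *ends*. A *street edge* joins consecutive cities of a segment. A *turn edge* joins the ends nearest to a junction on two perpendicular segments at that junction. Its length lies in $[r,r+\sqrt2\eta]$. Street edges and turn edges are *standard*.

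The four ends at a junction can be paired by turn edges in two ways. To *flip* the junction is to replace one pairing by the other. A flip costs $O(\eta)$. If the two old edges lie on different cycles, the flip merges those cycles. If they lie on the same cycle, it leaves at most two cycles in its place.

Color the unit cells like a checkerboard. For a black cell $z$, let $Q_z$ be the closed square formed by the cells within $\ell_\infty$-distance $30\ell$ of $z$. We consider only the $(1/2-o(1))m^2$ cells $z$ with $Q_z\subseteq[2,m-2]^2$. Call $Q_z$ *clean* if every edge of $T$ that comes within distance 1 of it is standard.

**LEMMA 3.** *All but $O(m\ell)$ of the squares $Q_z$ are clean.*

*Proof.* Call a segment *bad* if one of its cities meets a nonstandard edge of $T$. On any other segment, $T$ uses all street edges and one turn edge at each end.

*Step 1: bad segments are expensive.* Since $T$ is a simple polygon, its edges within a segment $\sigma$ are street edges. They divide the cities of $\sigma$ into $j(\sigma)\ge1$ paths, and $2j(\sigma)$ tour edges leave $\sigma$. The *share* of such an edge is half its length if it leads to another segment, and its length inside $[0,m]^2$ if it leads to $Y$.

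Distinct segments are at least $r$ apart, and every segment is at least $\rho$ from the boundary of $[0,m]^2$. So every share is at least $r/2$. Define

$$
\xi(\sigma):=(\text{sum of the shares at }\sigma)-r\ \ge\ (j(\sigma)-1)\,r .
$$

The *load* of $\sigma$ is the sum of its shares plus the length of the tour edges within it. Density and $\eta<r/2$ give

$$
\mathrm{load}(\sigma)\ \ge\ s-(j(\sigma)+1)\eta+r+\xi(\sigma)\ \ge\ s+r+\xi(\sigma)/2-2\eta. \tag{1}
$$

Let $Z$ be a set of bad segments such that no nonstandard tour edge joins a segment in $Z$ to a segment outside $Z$. Write $\xi(Z)=\sum_{\sigma\in Z}\xi(\sigma)$. We claim that

$$
|Z|=O(\xi(Z)). \tag{2}
$$

Take $\sigma\in Z$. If $j(\sigma)\ge2$, then $\xi(\sigma)\ge r$. Otherwise, a nonstandard edge leaves an end of $\sigma$, and there are three cases.

- The edge leads to $Y$. Then $\xi(\sigma)\ge\rho-r/2>0$.
- It leads to a segment with $j=1$. Then it joins two ends but is not a turn edge, so its length is at least $\min\{2\rho,\sqrt{\rho^2+1/4}\}>r$. Again $\xi(\sigma)=\Omega(1)$.
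- It leads to some $\sigma'\in Z$ with $j(\sigma')\ge2$. Each such $\sigma'$ receives at most $2j(\sigma')\le4\xi(\sigma')/r$ edges.

This proves (2).

*Step 2: repair.* Suppose also that $Z$ contains every bad segment that shares a junction with a member of $Z$. To *repair* $Z$, delete all tour edges that meet $Z$ and all turn edges at the junctions of $Z$. Then insert all street edges of $Z$ and one pairing at each of those junctions.

Every segment of $Z$ now has load at most $s+r+\sqrt2\eta$. The loads of at most $6|Z|$ other segments change, each by $O(\eta)$. Every cycle of the resulting graph passes a junction of $Z$, since it would otherwise be a subtour of $T$. So there are at most $4|Z|$ cycles. By (1) and (2), the repair followed by at most $4|Z|$ flips lowers the total load by at least

$$
\xi(Z)/2-O(\eta|Z|)\ \ge\ \xi(Z)/4, \tag{3}
$$

provided that $\eta$ is small enough in terms of $\rho$. Fix such an $\eta$.

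*Step 3: a global bound.* Repair the set $Z$ of all bad segments. The cities of $X$ are now covered by cycles and by paths that stop at the $4(m-1)$ ends facing the boundary. Any cycle meets another component at some junction, where a flip absorbs it. After at most $4|Z|$ flips, only paths remain.

Extend these paths to the boundary of $[0,m]^2$. Add that boundary and the part of $T$ outside the open square. This gives a connected graph through all cities whose odd-degree vertices lie on the boundary. Duplicating boundary arcs makes it Eulerian. The extensions and boundary arcs cost $O(m)$, and shortcutting yields a tour.

Let $y$ be the length, inside the open square, of the edges of $T$ with both endpoints in $Y$. The length of $T$ inside the open square is $y$ plus the total load. So (3) and the optimality of $T$ give $y+\xi(Z)/4=O(m)$. By (2), the nonstandard edges of $T$ have total length $O(m)$ inside the open square.

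Call $Q_z$ *spoiled* if a nonstandard tour edge comes within distance 1 of its boundary. Such an edge has some length $t\ge\rho$ inside the open square, and it spoils $O((t+1)\ell)$ squares. Hence $O(m\ell)$ squares are spoiled.

*Step 4: unspoiled squares are clean.* Suppose $Q_z$ is neither spoiled nor clean. Let $Z$ be the set of bad segments contained in $Q_z$. It is nonempty, it meets the conditions of Steps 1 and 2, and no tour edge joins it to $Y$. Repairing $Z$ therefore gives a 2-factor.

While some junction in $Q_z$ lies on two different cycles, flip it. After fewer than $4|Z|$ flips, all segments at the junctions of $Q_z$ lie on one cycle. Any other cycle would be a subtour of $T$, so we have a tour. By (2) and (3), it is shorter than $T$, a contradiction. □

### 3.2. Junctions as Bonds

Let $H$ be the graph whose *nodes* are the black cells and whose *bonds* are the junctions. Each junction joins the two black cells that touch it. Thus $H$ is a piece of $\mathbb Z^2$, rotated by 45 degrees.

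A bond is *closed* if its two turn edges cut across the black corners, and *open* if they cut across the white corners. Its weight is

$$
w_f:=(\text{length of the open pairing at } f)-(\text{length of the closed pairing at } f).
$$

For a node set $A$, let $\partial A$ be the set of bonds with exactly one end in $A$. Let $V(A)$ be the set of cities on the sides of the cells in $A$. Every segment borders exactly one black cell. So, within a clean square, $V(A)$ is a union of cycles whenever all bonds of $\partial A$ are closed.

**LEMMA 4 (Cycle rule).** *Let $Q_z$ be clean. If $f$ is the unique heaviest bond on a cycle of $H$ whose cells lie in $Q_z$, then $f$ is closed in $T$.*

*Proof.* The line between the centers of two side-adjacent cells of $Q_z$ crosses $T$ exactly once. So all black centers in $Q_z$ lie on the same side $D$ of the simple polygon $T$. On the sphere, $D$ is a disk.

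Suppose $f$ is open. The two unused turn edges at $f$ are disjoint chords of $D$. They cut $D$ into a quadrilateral around the junction and two regions $D_1,D_2$, each containing the center of one cell of $f$. Closing $f$ gives a 2-factor whose two cycles bound $D_1$ and $D_2$.

The given cycle of $H$ must contain another bond $g$ with one cell center in $D_1$ and the other in $D_2$. This bond is closed, since otherwise the line between those centers would meet neither $T$ nor the chords. One turn edge of $g$ therefore bounds $D_1$, and the other bounds $D_2$. Opening $g$ gives a tour of length $\mathrm{TSP}(G)-w_f+w_g<\mathrm{TSP}(G)$, a contradiction. □

## 4. Number of SECs for Random Street Grids

### 4.1. The Weights

Let $\lambda=n/(2m(m-1)s)$ be the mean number of cities per unit length of $\Gamma_m$. By assumption, $\lambda/\log m\to\infty$.

**LEMMA 5.** *The sample $X$ can be coupled with independent copies $(W_f)$ of a continuous, symmetric random variable $W$ so that, w.h.p., $X$ is dense and $\lambda^2w_f=W_f$ for every bond $f$. For $0<t\le1/2$ and $x\ge0$,*

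$$
\Pr(|W|\le t)=O\big(t\log(1/t)\big), \tag{4}
$$

$$
\Pr(x<W\le x+t)=\Omega(t/\log m)\cdot\Pr(W>x). \tag{5}
$$

*Proof.* Divide each segment into $O(1)$ equal pieces of length at most $\eta/2$. Some piece is empty with probability $O(m^2)e^{-\Omega(\lambda)}=o(1)$, so $X$ is dense w.h.p.

Let $L=3\log m$, and consider the zones of length $L/\lambda$ at both tips of every segment. Together they form a fraction $\phi=o(1)$ of $\Gamma_m$. The total variation distance between $\mathrm{Bin}(n,\phi)$ and $\mathrm{Poisson}(n\phi)$ is at most $\phi$ (Barbour and Hall 1984). So we may replace the cities in the zones by a Poisson process of intensity $\lambda$.

W.h.p., no zone is empty. Conditioned on this, the four ends at a junction lie at distances $\rho+\alpha_i/\lambda$ from it, for $i=1,\dots,4$ in cyclic order. All the variables $\alpha_i$, over all junctions, are independent unit exponentials conditioned to be at most $L$. Use these variables to define $W_f=\lambda^2 w_f$.

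The mixed second derivative of $\sqrt{x^2+y^2}$ is $-xy/(x^2+y^2)^{3/2}$. Hence

$$
W=\pm\int_{\alpha_3}^{\alpha_1}\!\int_{\alpha_4}^{\alpha_2}\psi\Big(\rho+\frac{x}{\lambda},\,\rho+\frac{y}{\lambda}\Big)\,dy\,dx,\qquad \psi(x,y)=\frac{xy}{(x^2+y^2)^{3/2}},
$$

and the integrand lies between two positive constants. Exchanging $\alpha_1$ and $\alpha_3$ negates $W$. So its law is symmetric and does not depend on the sign in front. Also,

$$
|W|=\Omega\big(|\alpha_1-\alpha_3|\,|\alpha_2-\alpha_4|\big).
$$

The two differences are independent and have densities at most 2, which gives (4).

Now condition on $\alpha_2\ne\alpha_4$. Then $W$ is strictly increasing in one of $\alpha_1,\alpha_3$, say $\alpha_1$, with derivative $O(L)$. In particular, its law is continuous. Condition on $\alpha_3$ as well. Since $W\le0$ at $\alpha_1=0$, the event $W>x$ is either empty or of the form $\alpha_1>\alpha_0$, where $W=x$ at $\alpha_0$. A truncated exponential satisfies $\Pr(\alpha_1\le\alpha_0+d\mid\alpha_1>\alpha_0)\ge1-e^{-d}$. Taking $d$ to be a small multiple of $t/L$ gives (5). □

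For the next three subsections, fix a black cell $z$. Identify $H$ locally with $\mathbb Z^2$, with $z$ at the origin. The cells of $\Lambda=[-14\ell,14\ell]^2$ lie in $Q_z$. Let $M$ be the minimum spanning tree of $\Lambda$ for the weights $W_f$. With $\kappa$ from Lemma 2, set

$$
\gamma=\ell^{\kappa/2-1},\qquad K=\lfloor\ell^{\kappa/5}\rfloor,\qquad t=\frac{\gamma}{2K}.
$$

### 4.2. A Long Cut with a Positive Saving

A *split* is a pair $(A,e)$ such that $A\subset\Lambda$ avoids the border of $\Lambda$, both $A$ and $\mathbb Z^2\setminus A$ are connected, and $e\in\partial A$. It *occurs* if $W_e>\gamma$ and $e$ is the only bond of $M$ in $\partial A$. In that case $e$ is the lightest bond of $\partial A$, so every bond of $\partial A$ has weight above $\gamma$.

**LEMMA 6.** *With probability at least $c_0^3$, some split with $|\partial A|\ge\ell$ occurs.*

*Proof.* Call a bond *light* if its weight is at most 0, and *heavy* if its weight exceeds $\gamma$. A bond is light with probability $1/2$. By (4), it is heavy with probability $1/2-o(\ell^{\kappa-1})$. Apply Lemma 2 to obtain three circuits around the origin:

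1. a light circuit, with $R=\ell$;
2. a circuit of the dual lattice that crosses only heavy bonds, with $R=3\ell$;
3. a light circuit, with $R=7\ell$.

These events involve disjoint sets of bonds, so all three hold with probability at least $c_0^3$.

The path in $M$ from a node of the first circuit to a node of the third crosses the second. It therefore contains a heavy bond $e$. Nodes joined by a light path in $\Lambda$ are joined by a light path in $M$. So the first circuit lies in one component $A$ of $M-e$, and the third lies in the other.

Being connected, $A$ lies strictly inside the third circuit. Thus $(A,e)$ is a split that occurs. It has $|\partial A|\ge\ell$ because $A$ meets at least $\ell$ columns. □

### 4.3. Many Nodes Can Change Sides

For $u\in A$, let $d(u)$ be the number of its neighbors in $A$. Let $q(u)$ be the number of unit squares of $\mathbb Z^2$ that contain $u$ and have all four corners in $A$. Call $u$ *simple* if

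$$
(d(u),q(u))\in\{(1,0),(2,1),(3,2)\}.
$$

A simple node has a bond in $\partial A$. Its neighbors in $A$ are connected to one another, without passing through $u$, along its $q(u)$ squares.

Let $h=\lceil\log^3\ell\rceil$, and choose $\theta$ with $\Pr(W>\theta)=h^{-2}$. A simple node is *usable* for the split $(A,e)$ if it is not an end of $e$ and all its bonds in $\partial A$ have weight at most $\theta$.

**LEMMA 7.** *W.h.p., every split that occurs with $|\partial A|\ge\ell$ has $\Omega(\ell/\log\ell)$ usable nodes.*

*Proof.* Since $\mathbb Z^2\setminus A$ is connected, all bounded faces of the graph induced by $A$ are unit squares. Euler's formula gives

$$
\sum_{u\in A}\Big(1-\frac{d(u)}2+\frac{q(u)}4\Big)=1 .
$$

A simple node contributes at most $1/2$. Nodes of type $(2,0)$ and $(4,4)$ contribute 0. Every other node contributes at most $-1/4$, and we call such nodes *negative*. If there are $\nu$ simple nodes, then there are at most $2\nu$ negative nodes.

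The nodes of type $(2,0)$ form paths, which we call *corridors*. They cannot form a cycle, because it would be all of $A$ and the sum would be 0. A corridor is attached at both ends to simple or negative nodes. So there are at most $6\nu$ corridors.

Any $j$ consecutive corridor nodes meet $2j$ distinct bonds of $\partial A$, all of positive weight. These bonds are determined by a nonbacktracking walk on $j+2$ nodes. The probability that $\Lambda$ contains such a configuration is at most $4|\Lambda|\,3^j\,4^{-j}$, which is $o(1)$ for $j=\lceil10\log\ell\rceil$. So w.h.p. all corridors of all occurring splits have $O(\log\ell)$ nodes. Nodes of type $(4,4)$ do not meet $\partial A$, and it follows that

$$
\nu=\Omega(|\partial A|/\log\ell).
$$

Next, the number of bonds of $\Lambda$ with weight above $\theta$ within distance $h+1$ of a given node is binomial with mean $O(1)$. W.h.p., it is at most $\log\ell$ for every node of $\Lambda$. The bonds of $\partial A$ form a cycle in the dual lattice, since both sides of the cut are connected. Divide this cycle into $\lceil|\partial A|/h\rceil$ arcs of at most $h$ bonds. We see that $\partial A$ has only $O(|\partial A|/\log^2\ell)$ bonds of weight above $\theta$. Discarding their ends, and the end of $e$, leaves enough simple nodes. □

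### 4.4. Many Nodes Can Change Sides Cheaply

Let $u$ be usable, and let $f_u$ be its lightest bond in $\partial A$. Its *spokes* are its bonds to nodes of $A$. Select one spoke $g_u$ by a fixed rule. Its *rim* consists of the at most four bonds of its $q(u)$ squares that are not spokes. We say that $u$ is *tied* if

- every rim bond has weight at most 0;
- $W_{f_u}-t<W_{g_u}<W_{f_u}$;
- every other spoke has weight above $W_{f_u}$.

The following local modification argument is in the spirit of Kesten's (1963) pattern theorem. Set $N_0=\lceil\ell/\log^2\ell\rceil$.

**LEMMA 8.** *W.h.p., every split that occurs and has at least $25N_0$ usable nodes has $K$ tied nodes at pairwise $\ell_\infty$-distance at least 3.*

*Proof.* Fix a split $(A,e)$, and let $\mathcal E$ be the event that it occurs. Condition on the weights of all bonds that do not have both ends in $A$. This determines the usable nodes. If there are at least $25N_0$, select $N_0$ of them at pairwise distance at least 3. Let $B_u$ consist of the spokes and rim of a selected node $u$. These sets are disjoint.

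By the optimality criterion for spanning trees, $\mathcal E$ holds exactly when $W_e>\gamma$ and, for every $f\in\partial A\setminus\{e\}$:

- $W_f>W_e$;
- the ends of $e$ and $f$ outside $A$ are joined in $\Lambda\setminus A$ by bonds lighter than $f$;
- their ends in $A$ are joined within $A$ by bonds lighter than $f$.

Only the last condition involves weights that have not been fixed.

Fix, in addition, all weights outside $B_u$. We claim that if $\mathcal E$ holds for some weights on $B_u$, then it holds for all weights on $B_u$ that make $u$ tied. Take a path that witnesses the last condition for $f$ under the old weights. Its rim bonds remain lighter than $f$, because $W_f>0$. If it passes through $u$, reroute it along the rim. If it ends at $u$, then $f$ meets $u$, because $u$ is not an end of $e$. In that case, replace its last step by a walk along the rim followed by $g_u$, and note that $W_{g_u}<W_{f_u}\le W_f$. This proves the claim.

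Consequently, conditioning on $\mathcal E$ cannot lower the probability that $u$ is tied, whatever the weights outside $B_u$ are. Since $t<\gamma<W_{f_u}\le\theta$, inequality (5) bounds this probability below by

$$
p_0=2^{-4}\cdot\Omega(t/\log m)\,h^{-2}\cdot h^{-4}=\Omega(t/\log^{19}\ell).
$$

Given $\mathcal E$, the number of tied selected nodes therefore stochastically dominates $\mathrm{Bin}(N_0,p_0)$. Its mean is $\Omega(\ell^{3\kappa/10}/\log^{21}\ell)$, which exceeds $2K$. By the Chernoff bound, the lemma fails for $(A,e)$ with probability at most $\Pr(\mathcal E)\,e^{-K/4}$.

Finally, at most $2|\Lambda|$ splits occur at once, since $e\in M$ and $A$ is a component of $M-e$. So the probabilities $\Pr(\mathcal E)$ sum to at most $2|\Lambda|$ over all splits. The total failure probability is at most $2|\Lambda|e^{-K/4}=o(1)$. □

### 4.5. Proof of the Lower Bounds

*Proof of Theorem 1.* Call $z$ *good* if some split occurs in its box $\Lambda$ with $K$ tied nodes as in Lemma 8. By Lemmas 6 to 8, this has probability at least $c_0^3-o(1)$. Each such event is independent of all but $O(\ell^2)$ of the others. By Chebyshev's inequality, there are w.h.p. $\Omega(m^2)$ good cells. Assume this and the conclusion of Lemma 5.

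Let $Y$ be arbitrary, and let $T$ be an optimal tour. Since $m\ell=o(m^2)$, Lemma 3 provides a good cell $z$ whose square $Q_z$ is clean. Let $(A,e)$ be its split, and let $U$ be its set of $K$ tied nodes.

Every bond of $\partial A\setminus\{e\}$ lies outside $M$, so it is the heaviest bond on a cycle of $\Lambda$. By Lemma 4, it is closed. Hence $e$ is open, or else $T$ would have a subtour within $V(A)$.

Similarly, for $u\in U$, any spoke other than $g_u$ is the heaviest bond on a cycle that it forms with $g_u$ and the rim. So all bonds at $u$ other than $g_u$ are closed, and $g_u$ is open.

For $I\subseteq U$, build a 2-factor $F_I$ as follows. First close $e$. This splits $T$ into exactly two cycles, one of them on $V(A)$. Then treat each $u\in I$ in turn. Closing $g_u$ splits off a cycle on $V(\{u\})$, and opening $f_u$ merges it into the outer cycle. The result has exactly two cycles, one on $V(A\setminus I)$ and one on its complement. Its cost satisfies

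$$
c(F_I)-\mathrm{TSP}(G)=\lambda^{-2}\Big(-W_e+\sum_{u\in I}(W_{f_u}-W_{g_u})\Big)\le\frac{-\gamma+Kt}{\lambda^{2}}=-\frac{\gamma}{2\lambda^2}\le-n^{-2}.
$$

The last step uses $\gamma\ge m^{-1/2}$ and $\lambda=O(n/m^2)$.

Distinct sets $I$ give distinct partitions of the cities. By Lemma 1, one SEC cuts off at most one $F_I$. So any family of fewer than $2^K$ SECs leaves some $F_I$ feasible. Since $K\ge m^{\kappa/11}$ for large $m$, we may take $\beta=\kappa/11$. □

*Proof of Corollary 1.* Take $\rho=1/4$. For each $m=2,4,8,\dots$, place a closed square $R_m$ of side $\varepsilon/(2m)$ in $[0,1]^2$, so that these squares are disjoint. Identify $R_m$ with $[0,m]^2$ by scaling. In these coordinates, thicken each segment of $\Gamma_m$ to a rectangle of width $m^{-11}$. Let $\Omega$ consist of all these rectangles and all points of $[0,1]^2$ outside the squares. Its area is at least $1-\varepsilon$, and $\Omega\cap R_m$ has area $\Theta_\varepsilon(m^{-13})$.

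Given $N$, choose $m$ with $m^{16}\le N<(2m)^{16}$. W.h.p., the number $n$ of points in $R_m$ is $\Theta_\varepsilon(m^3)$. Conditioned on $n$, their projections onto the segments are independent and uniform on $\Gamma_m$. Apply Theorem 1 to these projections, with the remaining points as $Y$.

Undoing the projection changes the cost of every 2-factor by at most $2nm^{-11}=o(n^{-2})$. Hence $k^*\ge2^{m^\beta}\ge2^{N^{\beta/17}}$ for large $N$. □

## 5. Complexity of Computing the Number of SECs

We first show that $k^*$ can encode hitting set problems of exponential size. Let $C$ be a Boolean circuit whose inputs are words $u_1,\dots,u_q\in\{0,1\}^b$, with $q\ge1$, and an auxiliary word $y$. It describes a hypergraph $\mathcal H$ on $\{1,\dots,q\}\times\{0,1\}^b$. There is a hyperedge $\{(1,u_1),\dots,(q,u_q)\}$ whenever $C$ accepts $(u_1,\dots,u_q,y)$ for some $y$. Let $\tau(\mathcal H)$ be the minimum size of a hitting set. The size $|C|$ counts both gates and inputs.

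**LEMMA 9.** *Given $C$ and one accepted input, we can construct in polynomial time an instance $G$ with costs in $\{1,2\}$, together with an optimal tour, such that*

$$
\tau(\mathcal H)\le k^*(G)\le\tau(\mathcal H)+O(|C|).
$$

*Proof.* By the standard gadgets of Schaefer (1978), express $C$ by $O(|C|)$ clauses, each requiring exactly one of three literals to be true. The solutions project onto the accepted inputs, and an accepted input extends to a solution in polynomial time. Discard any variable that is in no clause and is not a bit of some $u_i$.

We build a graph $G_0$. Its edges will cost 1, and all other edges will cost 2. A *forced path* is a path with two edges whose middle vertex has no other neighbors. A *bundle* consists of two terminals joined by parallel *lanes*, initially single edges. A *necklace* is a cyclic sequence of bundles joined by forced paths.

- Necklace 0 has a bundle with lanes $x$ and $\neg x$ for each variable $x$. It also has a bundle with one lane per literal for each clause.
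- Necklace $i$, for $1\le i\le q$, has a bundle with two lanes for each bit of $u_i$.
- Each necklace $i=0,\dots,q$ has one further bundle, consisting of a single edge $p_ir_i$. We also add the edges $r_ip_{i+1}$ for $0\le i<q$.

Next we use the usual exclusive-or gadget (see Papadimitriou 1994). To *couple* two lanes, insert four consecutive new vertices into each, and join corresponding vertices by four forced paths, called *rungs*. Couple each clause lane with the variable lane of the opposite literal. For each bit $x$ of $u_i$, couple one of its lanes in necklace $i$ with the variable lane $\neg x$.

Consider a 2-factor of $G_0$. It contains every forced path. It also contains a perfect matching of the path $p_0r_0p_1r_1\cdots p_qr_q$, which must consist of the edges $p_ir_i$. On each lane, it takes either the odd-numbered edges, in which case the lane is *used*, or the even-numbered edges. Exactly one lane per bundle is used.

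If neither lane of a coupling is used, its first two rungs lie on a 6-cycle. If both are used, its middle two rungs do. If exactly one is used, that lane runs through all twelve vertices of the gadget and continues. Call the 2-factor *legal* if the last case holds for every coupling.

Legal 2-factors correspond to solutions of the clauses. Each has $q+1$ cycles, one per necklace. For $i\ge1$, the vertex set $S_i(u_i)$ of cycle $i$ consists of the original vertices of necklace $i$ and the gadgets of the 1-bits of $u_i$.

It follows that $G_0$ is not Hamiltonian. On the other hand, take the legal 2-factor of the accepted input. Replacing the edges $p_ir_i$ by the edges $r_ip_{i+1}$ and $r_qp_0$ gives a tour of cost $|V|+1$, which is therefore optimal. Thus $k^*(G)$ is the least number of SECs that cut off all 2-factors of $G_0$.

For the upper bound, two SECs per coupling cut off the illegal 2-factors. The sets $S_i(u)$, for $(i,u)$ in a hitting set, cut off the legal ones.

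For the lower bound, take a sufficient family, and complement its sets where necessary so that none contains $p_0$. By Lemma 1, a set $S$ that cuts off a legal 2-factor is a nonempty union of sets $S_i(u_i)$ with $i\ge1$. It determines the corresponding pairs $(i,u_i)$. Select one such pair. This pair belongs to the hyperedge of every legal 2-factor that $S$ cuts off. So the selected pairs form a hitting set. □

*Proof of Theorem 2.* For membership in NEXP, guess $\mathcal S$ and inspect all 2-factors. For unary $k$, we have $k^*\le k$ exactly when there exist a family of at most $k$ sets and a tour such that every 2-factor satisfying the family costs at least as much as that tour. This is a $\Sigma_2^p$ condition.

For hardness, we extend Lemma 9 in two ways. First, hyperedges may be nonempty sets with *at most* one element in each of the $q$ parts. Fill each missing part with a private element labeled by the word $y$ that generates the hyperedge. This does not change $\tau$.

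Second, we can remove the additive error. Take $R$ disjoint copies of $\mathcal H$, by appending a copy number to each word and checking that these numbers agree. The error becomes $O(|C|+q\log R)$, which is less than $R$ for a suitable power of two $R$ of polynomial size. Then, for every integer $j$,

$$
\tau(\mathcal H)\le j\iff k^*(G)\le Rj+R-1. \tag{6}
$$

For binary $k$, we reduce from Succinct 3SAT, which is NEXP-complete (Papadimitriou and Yannakakis 1986; Papadimitriou 1994, Chapter 20). Here a circuit outputs, on input $i$, the $i$th of $2^d$ clauses over $2^d$ variables. Apply the textbook reduction to vertex cover (Garey and Johnson 1979). It has an edge between the two literals of each variable, a triangle for each clause, and an edge from each triangle vertex to its literal. The formula is satisfiable exactly when there is a vertex cover of size $3\cdot2^d$. This graph has five parts: positive literals, negative literals, and the three triangle positions. A circuit of polynomial size generates its edges, so (6) applies.

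For unary $k$, we reduce from the $\Sigma_2^p$-complete problem of deciding $\exists x\in\{0,1\}^d\ \forall y\ \varphi(x,y)$. Let each of the $2d$ literals form its own part. Create a hyperedge $\{x_i,\neg x_i\}$ for each $i$. Whenever $\varphi(x',y)$ is false, also create the hyperedge consisting of the literals that are false under $x'$. A hitting set of size $d$ consists of the true literals of some assignment $x$, and it hits the hyperedge of $x'$ exactly when $x\ne x'$. So $\tau\le d$ if and only if the sentence is true. The budget in (6) is polynomial in this case.

In both reductions, the hyperedge $\{x_1,\neg x_1\}$ supplies the accepted input required by Lemma 9. □

## 6. Conclusion

We asked whether few SECs suffice for random Euclidean instances. For $n\gg m^2\log m$ random addresses on an $m\times m$ street grid, set back from the intersections, at least $2^{m^\beta}$ are needed. The cause is a long boundary between two subtours, along which many blocks can change sides almost for free. We also asked how hard it is to compute the minimum number of SECs. The decision problem is $\Sigma_2^p$-complete for unary budgets and NEXP-complete for binary budgets.

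The main remaining question is whether $k^*$ is superpolynomial for uniform points in the full unit square. Our proof does not extend directly, because it needs the tour to be governed by independent choices at fixed junctions. Other questions concern the grid itself. Does Theorem 1 hold with $\rho=0$, or with a bounded mean number of cities per segment? What is the true exponent?

## References

Barbour AD, Hall P (1984) On the rate of Poisson convergence. *Mathematical Proceedings of the Cambridge Philosophical Society* 95:473–480.

Dantzig G, Fulkerson R, Johnson S (1954) Solution of a large-scale traveling-salesman problem. *Operations Research* 2(4):393–410.

Dewan V, Muirhead S (2023) Upper bounds on the one-arm exponent for dependent percolation models. *Probability Theory and Related Fields* 185:41–88.

Frieze A, Pegden W (2017) Separating subadditive Euclidean functionals. *Random Structures & Algorithms* 51(3):375–403.

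Garey MR, Johnson DS (1979) *Computers and Intractability* (Freeman).

Gilmore PC, Gomory RE (1964) Sequencing a one state-variable machine: A solvable case of the traveling salesman problem. *Operations Research* 12(5):655–679.

Grimmett G (1999) *Percolation*, second edition (Springer).

Jacobsen JL, Read N, Saleur H (2004) Traveling salesman problem, conformal invariance, and dense polymers. *Physical Review Letters* 93:038701.

Kaibel V, Weltge S (2015) Lower bounds on the sizes of integer programs without additional variables. *Mathematical Programming* 154:407–425.

Kasteleyn PW (1963) A soluble self-avoiding walk problem. *Physica* 29:1329–1337.

Kesten H (1963) On the number of self-avoiding walks. *Journal of Mathematical Physics* 4:960–969.

Kesten H (1987) Scaling relations for 2D-percolation. *Communications in Mathematical Physics* 109:109–156.

Miliotis P (1976) Integer programming approaches to the travelling salesman problem. *Mathematical Programming* 10:367–378.

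Papadimitriou CH (1994) *Computational Complexity* (Addison-Wesley).

Papadimitriou CH, Yannakakis M (1986) A note on succinct representations of graphs. *Information and Control* 71(3):181–185.

Pegden W, Sevekari A (2020) Comb inequalities for typical Euclidean TSP instances. arXiv:2012.00292.

Pferschy U, Staněk R (2017) Generating subtour elimination constraints for the TSP from pure integer solutions. *Central European Journal of Operations Research* 25(1):231–260.

Quintas LV, Supnick F (1965) On some properties of shortest Hamiltonian circuits. *American Mathematical Monthly* 72:977–980.

Schaefer TJ (1978) The complexity of satisfiability problems. *Proceedings of the 10th ACM Symposium on Theory of Computing*, 216–226.

van den Berg J, Nolin P (2020) On the four-arm exponent for 2D percolation at criticality. arXiv:2008.01606.

Vercesi E, Buchanan A. The Dantzig-Fulkerson-Johnson TSP formulation is easy to solve for few subtour constraints. Manuscript.
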